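# Speed Limits for Parameter Learning in Adaptive Control with a High-Order Tuner

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the outer loop of the AC-RL controller of Annaswamy et al. can make its inner loop learn. Let the plant have $n$ states and $m$ inputs, let the regressor have $N$ entries, and let $A_H$ be the matrix of the error model. We show that the answer is governed by $r_0=|\operatorname{tr}A_H|/(n+mN)$. If the filter of the high-order tuner is fast, no excitation gives an exponential rate above $r_0$, and this bound is sharp. If the filter is slow, a scalar-input loop with known control effectiveness can learn arbitrarily fast. When the effectiveness is uncertain over an interval of length $\delta$, however, every tuner is limited to $O(r_0\log(1/\delta))$, and slow filters attain this order. For a first-order error model, the transition occurs exactly where the filter pole crosses the pole of the model.

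## 1 Introduction

This paper studies the speed of parameter learning in a controller that combines Adaptive Control (AC) with Reinforcement Learning (RL). In the AC-RL architecture of Annaswamy et al. [1], a policy drives a simulated reference system, and a high-order tuner (HT) [2, 3] makes the plant follow it. The policy thereby supplies the signal from which the tuner learns. For a scalar input, [1] shows that the parameters converge when this signal is persistently exciting, but gives no rate. A policy could be trained to excite the tuner as well as possible, and the HT is itself motivated by accelerated optimization. We therefore ask: *what is the largest learning rate that any outer loop can produce, and does the HT raise it?*

For the gradient law, Liouville's formula immediately bounds the rate by $r_0$. The same formula is of no use for the HT, whose trace grows without bound with the excitation.

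The first contribution of this paper is that the bound $r_0$ nevertheless holds when the filter of the HT is fast. It holds at every finite time and extends to almost every trajectory of the nonlinear loop. For a scalar input it is sharp for all $n$ and $N$.

The second contribution concerns slow filters. They can exceed $r_0$ by any factor, so the HT can indeed outrun every gradient law. The attainable factor is only logarithmic in the accuracy with which the control effectiveness is known.

Earlier work on learning with the HT establishes convergence [1, 4, 5] or guaranteed rates for algebraic regression [6, 7]. Simulations in [8] show faster convergence with a dynamic error model, and the guaranteed rate in [9] saturates at the model pole. For gradient laws, [10] proves convergence, [11] relates rates to the choice of input, and [12] shows slow convergence from large initial errors. The *worst* rate over an excitation class is determined in [13], up to dimension-dependent constants, for the algebraic model. Estimators with additional regressor filters can be arbitrarily fast [14] and lie outside our setting. We know of no earlier result on the *best* rate of the HT over all regressors.

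Our proofs adapt four ideas from the theory of Lyapunov exponents: indefinite quadratic forms [15], Herman's subharmonicity argument [16], equalization of exponents by fast rotation [17], and exchange of directions in the absence of a dominated splitting [18].

In summary, we obtain:

- a sharp limit on the learning rate for fast filters, independent of the gains and the excitation;
- upper and lower bounds of matching order for slow filters.

Section 2 states the problems and Section 3 collects the tools. Sections 4 and 5 treat Problem 1 and the nonlinear loop, and Section 6 treats Problem 2. Proofs of all theorems and lemmas are in the Appendix.

## 2 Problem Statement

As in [1], the plant and the reference system are

$$\dot x=Ax+B[\Lambda u+\Theta_n'\Phi_n(x)],\qquad \dot x_r=Ax_r+B[u_r+g(x_r)],\quad u_r=\pi(x_r),$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $(A,B)$ is controllable. Let $A_H=A+B\Theta_{l,r}$ be Hurwitz, with $A_H^TP+PA_H=-Q$ and $P,Q>0$. With $e=x-x_r$, the input is $u=\widehat\Theta\Phi$, where

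$$\Phi=\begin{bmatrix}u_r+g(x_r)+\Theta_{l,r}e\\ \Phi_n(x_r+e)\end{bmatrix}\in\mathbb R^N.\tag{1}$$

For $\Theta=\Lambda^{-1}[I,\,-\Theta_n']$ and gains $\gamma,\beta,\mu>0$, the error model and the HT are

$$\begin{aligned}\dot e&=A_He+B\Lambda(\widehat\Theta-\Theta)\Phi, &\dot\Xi&=-\gamma B^TPe\,\Phi^T,\\ \dot{\widehat\Theta}&=-b\,(\widehat\Theta-\Xi), & b&=\beta(1+\mu|\Phi|^2).\end{aligned}\tag{2}$$

We write $\Lambda=\lambda\Lambda_0$, where $\Lambda_0$ is symmetric positive definite and $\lambda\in(0,1]$ models a loss of effectiveness. The following is assumed throughout.

**Assumption 1.** $4\gamma PB\Lambda_0B^TP\le\beta\mu Q$.

This follows from the conditions $Q\ge2I$ and $\mu\ge(2\gamma/\beta)\|PB\|_F^2\|\Lambda_0\|$ of [1].

As in [1, Theorem 5], we first regard $\Phi$ as a given bounded measurable signal. Then (2) is linear in the errors. Let $\Psi(t)$ be its transition matrix from time $0$, and define

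$$r(\Phi,\lambda)=\liminf_{t\to\infty}\Big(-\frac1t\log\|\Psi(t)\|\Big),\qquad r^*(\delta)=\sup_\Phi\ \inf_{1-\delta\le\lambda\le1}r(\Phi,\lambda),$$

for $0\le\delta\le1/2$. The supremum places no common bound on the amplitude of $\Phi$. The order of the supremum and the infimum reflects the AC-RL architecture: the policy runs on the reference system, so its excitation cannot depend on $\lambda$.

### 2.1 Problem 1: Learning with a fast filter

The goal is to determine $r^*(\delta)$ when

$$Q\le2\beta P.\tag{3}$$

If $n=1$ and $A_H=-a$, this says that $\beta\ge a$.

### 2.2 Problem 2: Learning with a slow filter

Let $\alpha$ be the distance from the spectrum of $A_H$ to the imaginary axis. The goal is to bound $r^*(\delta)$ for arbitrary $\beta$, and to determine its order when $\beta<\alpha$.

## 3 Underlying Tools

### 3.1 Normalized error model

Choose a square matrix $U$ with $U^TU=P$, and set

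$$\xi=Ue,\quad \eta=\gamma^{-1/2}\operatorname{vec}\big(\Lambda^{1/2}(\Xi-\Theta)\big),\quad d=\gamma^{-1/2}\operatorname{vec}\big(\Lambda^{1/2}(\widehat\Theta-\Xi)\big).$$

Thus $d$ is the lag of the filter. Let $\bar A=UA_HU^{-1}$, $C=\gamma^{1/2}UB\Lambda_0^{1/2}$, $F=\Phi^T\otimes C$ and $\sigma=\sqrt\lambda$. Then (2) becomes

$$\dot\xi=\bar A\xi+\sigma F(\eta+d),\qquad \dot\eta=-\sigma F^T\xi,\qquad \dot d=\sigma F^T\xi-bd.\tag{4}$$

We use these coordinates from now on, which does not affect rates. Put $p=(\xi,\eta)$, $z=(p,d)$, and

$$S=-\tfrac12(\bar A+\bar A^T)=\tfrac12U^{-T}QU^{-1},\quad \tau=\operatorname{tr}S=|\operatorname{tr}A_H|,\quad k=n+mN,\quad r_0=\frac\tau k.$$

Condition (3) reads $S\le\beta I$. Assumption 1 reads $CC^T\le\beta\mu S/2$, and it implies

$$FF^T\le\frac b2S,\qquad R:=\frac{\beta\mu\tau}{\|C\|_F^2}\ge2,\qquad \frac{\|F\|_F^2}{b}\le\frac\tau R.\tag{5}$$

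We denote by $X(t)$ the $k\times k$ block of $\Psi(t)$ that maps $p(0)$ to $p(t)$ when $d(0)=0$. Note that

$$|\det X(t)|\le\|\Psi(t)\|^k.\tag{6}$$

### 3.2 The gradient law

The law $\dot{\widehat\Theta}=-\gamma B^TPe\Phi^T$ corresponds to deleting $d$ from (4). Its transition matrix has determinant $e^{-\tau t}$ by Liouville's formula, so its rate is at most $r_0$. This elementary fact is our benchmark.

### 3.3 Two quadratic forms

Along (4), the Lyapunov function of [1] satisfies, by (5),

$$\frac{d}{dt}|z|^2=-2\xi^TS\xi+4\sigma\xi^TFd-2b|d|^2\le-\tfrac12\big(\xi^TS\xi+b|d|^2\big).\tag{7}$$

Changing one sign in this function removes the cross term:

$$W=|p|^2-|d|^2,\qquad \dot W=-2\xi^TS\xi+2b|d|^2.\tag{8}$$

Both relations remain valid when $\Phi$ depends on the state.

### 3.4 Pulses and programs

Let $m=1$ and $v=C/|C|$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. The matrix $K_j$ defined by

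$$K_j(\xi,\eta)=\big(\eta_jv,\,-(v^T\xi)\mathbf e_j\big)$$

generates the rotations of the plane spanned by $(v,0)$ and $(0,\mathbf e_j)$.

**Definition 1.** A *pulse* of size $s\in\mathbb R$ in channel $j$ is the instantaneous map $(p,d)\mapsto(e^{\sigma sK_j}p,0)$. A pulse of size zero is a *reset*. An *arc* is a bounded regressor on a finite interval, and it is *idle* if $\Phi=0$. A *program* is a finite sequence of pulses and arcs, chosen independently of $\lambda$.

**Lemma 1.** *Suppose that a program of duration $T>0$ has a transition matrix of norm at most $\rho\in(0,1)$ for all $\lambda\in[1-\delta,1]$.*

*(i) Then $r^*(\delta)\ge T^{-1}\log(1/\rho)$.*

*(ii) If such a program exists for $N=1$, then $r^*(\delta)\ge(NT)^{-1}\log(1/\rho)$ for every $N$.*

## 4 The Speed Limit for a Fast Filter: Problem 1

### 4.1 The upper bound

The next lemma converts (8) into a bound on the contraction of $k$-dimensional volume.

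**Lemma 2.** *Suppose that every solution of a linear system in $z=(p,d)$ satisfies*

$$\dot W\ge-2p^T\hat S(t)p+2\hat b(t)|d|^2,$$

*where $\hat S=\hat S^T$ and $\hat b$ are locally integrable and $\hat S\le\hat bI$. Then $W(0)>0$ implies $W(t)>0$ for all $t\ge0$, and*

$$|\det X(t)|\ge\exp\Big(-\int_0^t\operatorname{tr}\hat S\Big).$$

**Theorem 1.** *Under (3), for every regressor, every $\lambda\in(0,1]$ and every $t\ge0$,*

$$|\det X(t)|\ge e^{-\tau t},\qquad \|\Psi(t)\|\ge e^{-r_0t}.$$

*In particular, $r^*(\delta)\le|\operatorname{tr}A_H|/(n+mN)$.*

We add three observations.

1. The slow decay already occurs with the usual initialization $\widehat\Theta(0)=\Xi(0)$.

2. When $r_0<\alpha$, the limit applies to the parameter error itself. Indeed, suppose that $\eta+d=O(e^{-\rho t})$ with $0<\rho<\alpha$. By (4), $\xi$ and $\dot\eta$ are $O(e^{-\rho t})$ and $d\to0$. Hence $\eta\to0$, and $z=O(e^{-\rho t})$.

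3. The quadrotor of [1] has $n=12$, $m=4$, and all poles at $-6$. With $l$ nonlinear features, $r_0=18/(7+l)$ per second. For $l=100$ and any tuning that satisfies (3), a guaranteed hundredfold reduction of $|z|$ takes more than 27 seconds.

### 4.2 Sharpness

**Theorem 2.** *Let $m=1$ and $0\le\delta\le1/2$.*

*(i) For every design, $r^*(\delta)\ge c/N$, with $c>0$ independent of $N$ and $\delta$.*

*(ii) If $n=1$, then $r^*(\delta)\ge r_0$.*

*(iii) For every controllable $(A,B)$, every $N$, and all $a,\varepsilon>0$, one can choose $\Theta_{l,r}$ and $P$ with $Q=2aP$ so that*

$$r^*(\delta)\ge r_0-\varepsilon=\frac{na}{n+N}-\varepsilon$$

*for all gains satisfying Assumption 1.*

Taking $\beta\ge a$ in (iii) shows that the constant in Theorem 1 cannot be lowered for any $n$ or $N$.

## 5 Extensions to the Nonlinear AC-RL Loop

We now let $\Phi$ depend on $e$ as in (1). Its value at $e=0$ is denoted by $\Phi^*(t)$ and does not depend on $\lambda$.

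**Assumption 2.** The signals $x_r$, $u_r$ and $g(x_r)$ are bounded and measurable, and $\Phi_n$ is continuously differentiable.

No continuity of the policy is required.

### 5.1 Rates along individual trajectories

**Theorem 3.** *Under Assumption 2, the loop (1)–(2) has the following properties.*

*(i) If $|z(t)|\le ce^{-\rho t}|z(0)|$ for all $t\ge0$ and all sufficiently small $z(0)$, then $\rho\le r(\Phi^*,\lambda)$.*

*(ii) If $Q<2\beta P$, then for Lebesgue almost every $z(0)$,*

$$\limsup_{t\to\infty}\frac1t\log|z(t)|\ge-r_0.$$

By (i), the upper bounds in this paper apply to every AC-RL policy satisfying Assumption 2.

**Remark 1.** Our lower bounds treat the regressor as free. They are realized by AC-RL loops if $n\ge3$, $A$ has no imaginary-axis eigenvalues, and the features may be chosen along with the policy.

To see this, note that the regressors in the proof of Lemma 1 are periodic. The estimates survive small $L^2$ perturbations over a period, so we may take them smooth. In companion coordinates, the periodic response to the first entry of $\Phi$ is $x_r=(w,\dot w,\dots,w^{(n-1)})$. For a generic smooth periodic $w$, the curve $(w,\dot w,\ddot w)$ is embedded, by multijet transversality [19]. After such a perturbation, $\Phi$ is a smooth function of $x_r$ on the orbit, and a smooth extension defines $\pi$ and $\Phi_n$, with $g=0$. With prescribed features the best rate may be lower.

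### 5.2 Tracking energy

The identity (8) also compares the two tuners directly, for any $\beta$.

**Theorem 4.** *Under Assumption 2, suppose that $\widehat\Theta(0)=\Xi(0)\ne\Theta$ and that $z(t)\to0$. Then*

$$\int_0^\infty e^TQe\,dt=|z(0)|^2+2\int_0^\infty b|d|^2dt>|z(0)|^2.$$

*The gradient law with the same $\gamma$ and initial data has $\int_0^\infty e^TQe\,dt\le|z(0)|^2$.*

Thus, whenever the HT learns, it incurs strictly more tracking energy than the gradient law.

## 6 Acceleration with a Slow Filter: Problem 2

### 6.1 A bound for every filter

Without (3), $\det X(t)$ can vanish. The next two lemmas show that it cannot be very small for many values of $\lambda$. The second is a standard type of minimum-modulus estimate, which we prove to obtain the constants. We write $|E|$ for Lebesgue measure.

**Lemma 3.** *For every regressor, $D_t(\lambda)=\det X(t)$ extends to an entire function of $\lambda$, with*

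$$D_t(0)=e^{-\tau t},\qquad |D_t(\lambda)|\le e^{|\lambda|\tau t/R}.$$

**Lemma 4.** *Let $R>1$, and let $f$ be entire with $f(0)\ne0$ and $|f|\le1$ on $|\lambda|\le R$. If $E\subset(0,1]$ has positive measure, then*

$$\frac1{|E|}\int_E\log\frac1{|f(\lambda)|}\,d\lambda\le\Big(1+\frac{2\log(9/|E|)}{\log R}\Big)\log\frac1{|f(0)|}.$$

**Theorem 5.** *For all $m$ and $\beta$, every regressor, and every $E\subset(0,1]$ of positive measure,*

$$\frac1{|E|}\int_Er(\Phi,\lambda)\,d\lambda\le r_0\Big(1+\frac{4\log(9/|E|)}{\log R}\Big).\tag{9}$$

*In particular, $r^*(\delta)\le r_0\big(1+4\log_2(9/\delta)\big)$ for $\delta>0$.*

The essential point is that Lemma 3 does not involve the amplitude of $\Phi$. This is due to the normalization $\mu|\Phi|^2$ in (2), which was introduced for stability.

### 6.2 Exceeding the limit

**Lemma 5.** *Let $m=N=1$ and $\beta<\alpha$, and let $(B^TP,A_H)$ be observable. Then some program has zero transition matrix at $\lambda=1$.*

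**Theorem 6.** *Let $m=1$ and $\beta<\alpha$, and let $(B^TP,A_H)$ be observable. Then $r^*(0)=\infty$ for every $N$, and*

$$r^*(\delta)\ge\frac{c\log(1/\delta)}{N}\qquad(0<\delta\le1/2),$$

*with $c>0$ independent of $N$ and $\delta$.*

Since $\beta<\alpha$, the lag $d$ outlives the tracking error when the excitation is switched off. This allows the whole error to be steered into $d$. A large regressor then makes $b$ large and erases it. Observability is necessary for $r^*(0)=\infty$, because an unobservable mode is a solution of (4) for every regressor.

If $Q=2aP$, then $\bar A+aI$ is skew-symmetric. Hence $\alpha=a$, condition (3) reads $\beta\ge a$, and controllability implies observability. Theorems 1, 2, 5 and 6 then cover every $\beta$.

**Corollary 1.** *Let $m=1$ and $Q=2aP$, which always holds for $n=1$ with $A_H=-a$. With implied constants independent of $N$ and $\delta\in(0,1/2]$,*

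$$r^*(\delta)\asymp\begin{cases}1/N,&\beta\ge a,\\ \log(1/\delta)/N,&\beta<a.\end{cases}$$

*Moreover, $r^*(0)\le na/(n+N)$ if $\beta\ge a$, and $r^*(0)=\infty$ if $\beta<a$. If $n=1$ and $\beta\ge a$, then $r^*(\delta)=a/(N+1)$ for all $\delta\in[0,1/2]$.*

## 7 Summary and Conclusions

This paper bounded the rate at which an outer loop can make the HT learn. With a fast filter, the damping $|\operatorname{tr}A_H|$ is shared among all states and parameters, as it is for the gradient law. A slow filter removes this restriction, but gains only a factor logarithmic in the uncertainty of the control effectiveness.

The upper bounds hold for any number of inputs. The lower bounds are proved for a scalar input, use large regressors, and assume noise-free measurements. When $Q$ is not a multiple of $P$, we have not located the transition in the range $\alpha\le\beta<\|S\|$. There the scalar-input bounds differ by a factor of order $\log(1/\delta)$.

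## 8 Appendix

### 8.1 Proof of Lemma 1

(i) For $s\ne0$, apply $\Phi=s\mathbf e_j/(|C|\epsilon)$ on $[0,\epsilon]$. Then $\|F\|=|s|/\epsilon$, $b\ge\beta\mu s^2/(|C|\epsilon)^2$, and

$$\dot p=\frac{\sigma s}{\epsilon}K_jp+(\bar A\xi+\sigma Fd,\,0).$$

If $|z(0)|\le1$, then $|z(t)|\le1$ by (7), so $|d(t)|\le e^{-bt}+\|F\|/b$. In particular, $d(\epsilon)=O(\epsilon)$. As $K_j$ is skew-symmetric, variation of constants gives

$$|p(\epsilon)-e^{\sigma sK_j}p(0)|\le\epsilon\|\bar A\|+\frac{\|F\|}{b}+\frac{\epsilon\|F\|^2}{b}=O(\epsilon).$$

Thus nonzero pulses are limits of short arcs, uniformly in $\lambda$. A reset is the composition of pulses of sizes $1$ and $-1$.

Replace all pulses by such arcs and repeat the result periodically. The period is $T+o(1)$ and the period map has norm at most $\rho+o(1)$. Since $|z|$ is nonincreasing, (i) follows as $\epsilon\to0$.

(ii) Add a reset at each end of the program, which does not increase its norm. Run it in channels $1,\dots,N$ in turn. During run $j$, the variables $(\xi,\eta_j,d_j)$ obey the equations for $N=1$, and the other $\eta_i$ are constant. Let $\xi^{(j)}$ be the value of $\xi$ after run $j$, and let $\eta^+$ be the final value of $\eta$. Then

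$$|\xi^{(j)}|^2+|\eta_j^+|^2\le\rho^2\big(|\xi^{(j-1)}|^2+|\eta_j|^2\big).$$

Summing over $j$ and using $\rho<1$ gives

$$|\xi^{(N)}|^2+|\eta^+|^2\le\rho^2\big(|\xi^{(0)}|^2+|\eta|^2\big).$$

The final value of $d$ is zero, so (i) applies with duration $NT$. ∎

### 8.2 Proof of Lemma 2

The hypotheses give $\dot W\ge-2\hat bW$, so positivity of $W$ persists.

Let $(X,Y)$ be the matrix solution with $X(0)=I$ and $Y(0)=0$. By the first claim, $\Gamma=X^TX-Y^TY$ is positive definite. Hence $X$ is invertible, and $L=X^{-T}Y^TYX^{-1}$ satisfies $0\le L<I$. We have

$$\Gamma=X^T(I-L)X,\qquad \dot\Gamma\ge2X^T(\hat bL-\hat S)X.$$

Using $(I-L)^{-1}=I+(I-L)^{-1}L$, we obtain

$$\frac12\frac d{dt}\log\det\Gamma\ge\operatorname{tr}\big[(I-L)^{-1}(\hat bL-\hat S)\big]=-\operatorname{tr}\hat S+\operatorname{tr}\big[(I-L)^{-1}L(\hat bI-\hat S)\big].$$

The last term is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Integrate, and use $(\det X)^2\ge\det\Gamma$. ∎

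### 8.3 Proof of Theorem 1

By (8) and $S\le\beta I\le bI$, Lemma 2 applies with $\hat S=S\oplus0$ and $\hat b=b$. This gives the determinant bound, and (6) gives the rest. ∎

### 8.4 Proof of Theorem 2

(i) Take $N=1$ and $\Phi\equiv1$. By (7), a solution of constant norm has $\xi\equiv0$ and $d\equiv0$, and then (4) forces $\eta=0$. By LaSalle's principle, the system matrix is Hurwitz for every $\lambda\in[1/2,1]$. Since $\|\Psi(t)\|$ is continuous in $\lambda$ and nonincreasing in $t$, compactness gives one $T$ with $\|\Psi(T)\|\le1/2$ for all these $\lambda$. Apply Lemma 1(ii).

We prove (iii) and (ii) together, in three steps.

*Step 1: the design.* Let $J$ be a real skew-symmetric $n\times n$ matrix with distinct eigenvalues in $i\mathbb Z$, and let $v$ be a unit cyclic vector for $J$. For $\omega>0$, place the poles of $A_H$ at those of $-aI+\omega J$. Controllable single-input pairs with the same characteristic polynomial are similar. Hence some invertible $U$ satisfies

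$$UA_HU^{-1}=-aI+\omega J,\qquad UB=v.$$

With $P=U^TU$ we have $Q=2aP$ and $C/|C|=v$.

Put $K_0=J\oplus0$ and $\Pi_\xi=I_n\oplus0$. An idle arc of length $t$ acts on $p$ by $e^{\omega tK_0}e^{-at\Pi_\xi}$. Call a finite product of factors $e^{sK_0}$ $(0\le s\le2\pi)$ and $e^{\sigma sK_j}$ $(j\ge1,\ s\in\mathbb R)$ a *word*. Words are orthogonal matrices. Since $e^{2\pi K_0}=I$, their inverses are words.

*Step 2: averaging.* We claim that, for each $\epsilon>0$, there are finitely many words $G_i$ and weights $w_i>0$ with sum one such that

$$\Big\|\sum_iw_iG_i^T\Pi_\xi G_i-\frac n{n+N}I\Big\|\le\epsilon\quad\text{for all }\lambda\in[1/2,1].\tag{10}$$

On symmetric matrices with the Frobenius inner product, the operator

$$\mathcal E_jH=\frac1{2\pi}\int_0^{2\pi}e^{-sK_j}He^{sK_j}\,ds$$

is the orthogonal projection onto the matrices that commute with $K_j$.

Suppose that a symmetric $H$ commutes with $K_0,\dots,K_N$. For $j\ge1$ it preserves the plane of $K_j$, and it is scalar there because it commutes with a quarter turn. These planes share $(v,0)$, so the scalars agree. As $v$ is cyclic for $J$, $H$ is a multiple of $I$.

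Powers of a finite product of orthogonal projections converge to the projection onto the intersection of their ranges [20]. Therefore

$$(\mathcal E_0\cdots\mathcal E_N)^\ell\,\Pi_\xi\to\frac n{n+N}I\qquad(\ell\to\infty).$$

Fix a large $\ell$. For $j\ge1$, the average of $e^{-\sigma sK_j}He^{\sigma sK_j}$ over $0\le s\le s_0$ tends to $\mathcal E_jH$ as $s_0\to\infty$, uniformly for $\lambda\in[1/2,1]$. Substitute these averages and replace all integrals by Riemann sums. This proves (10). The words and weights do not depend on $\omega$ or on the gains.

*Step 3: the program.* Fix $h>0$ and begin with a reset. For each $i$, apply $G_i$, idle for the multiple of $2\pi/\omega$ nearest to $hw_i$, and apply $G_i^{-1}$. Factors $e^{\sigma sK_j}$ are implemented by pulses. Factors $e^{sK_0}$ are implemented by idle arcs of length $s/\omega$, with error $O(1/\omega)$. Throughout, $d=0$.

As $\omega\to\infty$, the duration tends to $h$, and the map on $p$ tends uniformly in $\lambda$ to

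$$\prod_iG_i^Te^{-ahw_i\Pi_\xi}G_i=I-ah\sum_iw_iG_i^T\Pi_\xi G_i+O(h^2).$$

By (10), its norm is at most $1-h(r_0-a\epsilon)+O(h^2)$. Choose $\epsilon$ small, then $h$ small, then $\omega$ large. Lemma 1(i) gives (iii).

If $n=1$, then $J=0$, and every design already has the form $\bar A=-a$, with $v=\pm1$. Steps 2 and 3 apply with $\omega$ a free parameter of the program, which gives (ii). ∎

### 8.5 Proof of Theorem 3

Write the loop as $\dot z=f(t,z)$, and let $M^*(t)$ be the matrix of (4) for $\Phi^*$. By (7), solutions exist for all future times. By Assumption 2, the flow maps are $C^1$ diffeomorphisms onto their images, and

$$D_zf(t,z)=M^*(t)+O(|z|)\tag{11}$$

on bounded sets, uniformly in $t$.

(i) The derivative of the flow at $z(0)=0$ is the matrix $\Psi(t)$ for $\Phi^*$. Letting $z(0)\to0$ gives $\|\Psi(t)\|\le ce^{-\rho t}$.

(ii) Fix $c>0$ and $\rho>r_0$. Let $\mathcal A$ be the compact set of initial states for which $|z(t)|\le ce^{-\rho t}$ for all $t\ge0$. The exceptional set is contained in a countable union of such sets, so it suffices to show that $\mathcal A$ is null.

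Consider the variational equation along a solution from $\mathcal A$, or the equation for the difference of two such solutions. By (11), each is linear with matrix $M^*+\Delta$, where $\|\Delta(t)\|\le\ell(t):=c_1e^{-\rho t}$ uniformly over $\mathcal A$. Choose $t_1$ with $2\ell(t_1)\le\beta-\|S\|$. By (8), Lemma 2 applies on $[t_1,\infty)$ with

$$\hat S=(S\oplus0)+\ell I,\qquad \hat b=\beta-\ell.$$

Take the image of $\mathcal A$ at time $t_1$, and consider a slice of it on which $d$ is constant. The difference of two distinct points of the slice has $W>0$, and this persists. Hence $p(t_1)\mapsto p(t)$ is injective on the slice.

By Lemma 2 and the integrability of $\ell$, the Jacobian of this map has modulus at least $c_2e^{-\tau t}$ on the slice, with $c_2>0$. The image lies in a ball of radius $ce^{-\rho t}$ in $\mathbb R^k$. By change of variables, the slice has measure $O(e^{(\tau-k\rho)t})$ for all $t\ge t_1$, so it is null. By Fubini's theorem, the image of $\mathcal A$ at time $t_1$ is null, and hence so is $\mathcal A$. ∎

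### 8.6 Proof of Theorem 4

Both integrals are finite by (7). Integrate (8), using $2\xi^TS\xi=e^TQe$, $W(0)=|z(0)|^2$ and $W(t)\to0$. If $d\equiv0$, then $\widehat\Theta$ is constant and cannot converge to $\Theta$, so the inequality is strict. For the gradient law, integrate $\frac d{dt}|p|^2=-e^TQe$. ∎

### 8.7 Proof of Lemma 3

Allow $\sigma\in\mathbb C$ in (4). The transition matrix is entire in $\sigma$. The substitution $\xi\mapsto-\xi$ changes the sign of $\sigma$ and preserves $\det X$. Hence $\det X$ is entire in $\lambda=\sigma^2$. At $\sigma=0$ we have $X=e^{\bar At}\oplus I$, so $D_t(0)=e^{-\tau t}$.

Let $Z$ consist of the first $k$ columns of $\Psi$, and let $\Pi=Z(Z^*Z)^{-1}Z^*$. Let $H$ be the Hermitian part of the system matrix. Then

$$|\det X|^2\le\det Z^*Z,\qquad \frac12\frac d{dt}\log\det Z^*Z=\operatorname{tr}(\Pi H).\tag{12}$$

The diagonal blocks of $H$ are $-S$, $0$ and $-bI$. Its blocks above the diagonal are

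$$H_{\xi\eta}=i(\operatorname{Im}\sigma)F,\qquad H_{\xi d}=(\operatorname{Re}\sigma)F,\qquad H_{\eta d}=0.$$

Put $s^2=\operatorname{tr}\Pi_{dd}$ with $s\ge0$. Since $\operatorname{tr}\Pi=n+mN$ and $\operatorname{tr}\Pi_{\eta\eta}\le mN$, we have $n-\operatorname{tr}\Pi_{\xi\xi}\le s^2$. As $\Pi$ is an orthogonal projection,

$$\|\Pi_{\eta\xi}\|_F^2+\|\Pi_{d\xi}\|_F^2=\operatorname{tr}(\Pi_{\xi\xi}-\Pi_{\xi\xi}^2)\le n-\operatorname{tr}\Pi_{\xi\xi}\le s^2.$$

Dropping the nonpositive term $-\operatorname{tr}(\Pi_{\xi\xi}S)$, and using Cauchy–Schwarz and (5), we get

$$\operatorname{tr}(\Pi H)\le2|\sigma|\,\|F\|_F\,s-bs^2\le\frac{|\lambda|\,\|F\|_F^2}{b}\le\frac{|\lambda|\tau}{R}.$$

Integrating in (12) completes the proof. ∎

### 8.8 Proof of Lemma 4

Let $\zeta_j$ be the zeros of $f$ in $|\lambda|<\sqrt R$, counted with multiplicity. Write

$$\log\frac1{|f(\lambda)|}=h(\lambda)+\sum_j\mathcal G(\lambda,\zeta_j),\qquad \mathcal G(\lambda,\zeta)=\log\frac{|R^2-\bar\zeta\lambda|}{R|\lambda-\zeta|}.$$

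Here $e^{-h}$ is the modulus of $f$ divided by a finite Blaschke product for the disc $|\lambda|\le R$. By the maximum principle, $h\ge0$ on that disc. Moreover, $h$ is harmonic on $|\lambda|<\sqrt R$.

Let $\kappa=1+2\log(9/|E|)/\log R$. It suffices to show that the mean of each term over $E$ is at most $\kappa$ times its value at $0$. For $|\lambda|\le1$, Harnack's inequality and $\sqrt R-1\ge\frac12\log R$ give

$$h(\lambda)\le\frac{\sqrt R+1}{\sqrt R-1}\,h(0)\le\Big(1+\frac4{\log R}\Big)h(0)\le\kappa h(0).$$

For $0<|\zeta|<\sqrt R$ and $|\lambda|\le1$, we have $\mathcal G(0,\zeta)\ge\frac12\log R$ and

$$\mathcal G(\lambda,\zeta)-\mathcal G(0,\zeta)=\log\frac{\big|\zeta-\lambda|\zeta|^2/R^2\big|}{|\zeta-\lambda|}\le\log\Big(1+\frac1{|\lambda-\operatorname{Re}\zeta|}\Big).$$

Among real sets of measure $|E|$, the mean of the right side is largest on the interval centered at $\operatorname{Re}\zeta$. It is therefore at most

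$$\frac2{|E|}\int_0^{|E|/2}\log\frac3{2x}\,dx=1+\log\frac3{|E|}\le\log\frac9{|E|}\le(\kappa-1)\,\mathcal G(0,\zeta).$$

This proves the lemma. ∎

### 8.9 Proof of Theorem 5

By Lemma 3, $f=e^{-\tau t}D_t$ satisfies the hypotheses of Lemma 4, with $f(0)=e^{-2\tau t}$. Hence

$$\frac1{|E|}\int_E\log\frac1{|D_t(\lambda)|}\,d\lambda\le\tau t\Big(1+\frac{4\log(9/|E|)}{\log R}\Big).$$

By (6) and (7),

$$0\le-\frac1t\log\|\Psi(t)\|\le\frac1{kt}\log\frac1{|D_t(\lambda)|}.$$

Fatou's lemma gives (9). For the last claim, take $E=[1-\delta,1]$ and use $R\ge2$. ∎

### 8.10 Proof of Lemma 5

With $y=C^T\xi$ and a scalar regressor $\phi$, the system at $\lambda=1$ is

$$\dot\xi=\bar A\xi+\phi C(\eta+d),\qquad \dot\eta=-\phi y,\qquad \dot d=\phi y-\beta(1+\mu\phi^2)d.$$

The pair $(\bar A,C)$ is controllable, $(C^T,\bar A)$ is observable, and $A_\beta:=\bar A+\beta I$ is Hurwitz.

*Step 1: a hypersurface of states that can be erased.* For $w\in\mathbb R^n$, let $\phi_w(t)=C^Te^{-A_\beta^Tt}w$ on $[0,1]$. Solve backward from $z(1)=(0,0,e^{-\beta})$. The state $z(0)$ is smooth in $w$ and equals $(0,0,1)$ at $w=0$. Linearization gives

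$$\frac{\partial\xi(0)}{\partial w}\Big|_{w=0}=-\int_0^1e^{-A_\beta t}CC^Te^{-A_\beta^Tt}\,dt,$$

which is invertible by controllability. Hence $w\mapsto\xi(0)/d(0)$ is a local diffeomorphism at $0$, and we can write $\eta(0)/d(0)=\chi(\xi(0)/d(0))$. The function $\chi$ is continuous near $0$, with $\chi(0)=0$.

By linearity, for each small $\xi$, an arc followed by a reset sends every multiple of $(\xi,\chi(\xi),1)$ to zero.

*Step 2: a sign change of $\eta$ with $d>0$.* Start from any $(p,0)$ with $p\ne0$. By observability, an idle arc, possibly empty, makes $(y,\eta)\ne(0,0)$. A pulse then brings $(v^T\xi,\eta)$ to $\varrho(\cos\psi,\sin\psi)$, where $\varrho>0$ and $\psi$ is ours to choose. Restart the clock and apply $\phi=1$.

For $\psi=0$, there is $t_2>0$ with $y>0$ on $[0,t_2]$, and therefore $\eta(t_2)<0$. Both properties persist for a small $\psi>0$, which we fix. Then $\eta(0)>0$, so $\eta(t_1)>0$ for some $t_1\in(0,t_2)$. Since $d(0)=0$ and $y>0$, we have $d>0$ on $[t_1,t_2]$.

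*Step 3: reaching the hypersurface.* Stop this arc at a time $t\in[t_1,t_2]$ and idle for a time $T$. The resulting state is a positive multiple of

$$\Big(\xi_T(t),\ e^{\beta T}\frac{\eta(t)}{d(t)},\ 1\Big),\qquad \xi_T(t)=e^{A_\beta T}\frac{\xi(t)}{d(t)}.$$

As $T\to\infty$, $\xi_T\to0$ uniformly on $[t_1,t_2]$. For large $T$, the continuous function

$$t\mapsto e^{\beta T}\frac{\eta(t)}{d(t)}-\chi(\xi_T(t))$$

is therefore defined on $[t_1,t_2]$, positive at $t_1$, and negative at $t_2$. Stop at one of its zeros and apply Step 1. This gives a program that sends $(p,0)$ to zero and ends with a reset.

*Step 4: erasing all states.* Begin with a reset, whose matrix has rank $n+1$. If the current matrix is nonzero, its range contains some $(p,0)$ with $p\ne0$. Append the program from Steps 2 and 3 for this vector. The rank drops by at least one, and the range remains in $\{d=0\}$. After at most $n+1$ repetitions the matrix is zero. ∎

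### 8.11 Proof of Theorem 6

Let $T>0$ be the duration of the program in Lemma 5. For $\delta=0$, Lemma 1(ii) applies with every $\rho\in(0,1)$, so $r^*(0)=\infty$.

The matrix of this program is smooth in $\lambda\in[1/2,1]$ and vanishes at $\lambda=1$. Its norm on $[1-\delta,1]$ is therefore at most $c_1\delta$, for some $c_1\ge2$. If $0<\delta\le c_1^{-2}$, Lemma 1(ii) with $\rho=\sqrt\delta$ gives

$$r^*(\delta)\ge\frac{\log(1/\delta)}{2NT}.$$

If $c_1^{-2}<\delta\le1/2$, then $\log(1/\delta)$ is bounded and Theorem 2(i) gives the claim. ∎
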